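# WHAT THE ENERGY KNOWS ABOUT THE FIELD: OPTIMAL NODES BETWEEN THE $1/N$ FLOOR AND THE MONTE CARLO RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to replace a law by $N$ equally weighted nodes is to minimize their energy distance to it. For the uniform law on a sphere this means maximizing the sum of distances. We ask how well such nodes reproduce the field, that is, the gradient of the Fréchet functional on $\mathbb S^d$ or of the mean distance on $\mathbb R^d$, uniformly over decision points. For densities on $\mathbb S^d$ bounded above and below, we prove that the error has exact order $1/N$. This improves the bound $N^{-3/5}$ for maximizers of the sum of distances on $\mathbb S^2$ and confirms a rate observed numerically.

For general laws the conclusion fails by a power of $N$. For every $d\ge2$ and large $N$ we construct a law whose unique energy minimizer has error at least $c_dN^{-2/3}$. The exponent improves to $\frac12+O(1/d)$ as $d$ grows. If nodes must lie in the support of the law, the error can be $cN^{-1/2}$ already in dimension two. Other node sets achieve $O((\log N)^{3/2}/N)$ for the same laws. Finally, a weighted inequality for the distance kernel bounds the error of energy minimizers by $C_dN^{-1/2}$ for every compactly supported law. Thus $\frac12$ is the exact worst-case exponent for nodes in the support, and the best exponent valid in all dimensions for free nodes.

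## 1 INTRODUCTION

Let $P$ be a law on $\mathbb S^d$, with geodesic distance $d_{\mathbb S}$, and let $Q_N$ be the empirical measure of $N$ nodes. Sampling changes the Fréchet functional and its gradient by

$$\Phi_N(x)=\tfrac12\int d_{\mathbb S}(x,y)^2\,\mathrm d(Q_N-P)(y),\qquad e_N=\operatorname{grad}\Phi_N. \tag{1}$$

Anonymous (2027), called the source paper below, shows that the *field* $e_N$ governs the error of the minimizer. It also finds a floor: when $P$ has no atoms, the field jumps at the antipode of each node, and so $\|e_N\|_\infty\ge\pi/N$.

That paper produces nodes by minimizing the energy of $Q_N-P$ in the distance kernel. For the uniform law it proves that minimizers have field $O(N^{-(d+1)/(2d+1)})$, and that a bound through the energy alone can give no more. Its computed nodes on $\mathbb S^2$ nevertheless lie within 2% of the floor, and explaining this is one of its open directions (Appendix H.2, item 4). Our question is whether *minimizing the energy forces the field down to the floor.*

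The answer depends on the law. The floor is reached, up to a constant, for densities bounded above and below (Section 5). In general it is missed by a power of $N$ (Section 3), but never by more than the Monte Carlo factor $\sqrt N$ (Section 4). Table 1 collects the bounds.

Table 1: **The uniform field error of energy-optimal nodes**, up to constants depending on $d$ and, in the first row, on $\Lambda$. In the last three rows $X$ is $\mathbb S^d$ or $\mathbb R^d$, laws have compact support, and the worst law may depend on $N$.

| law | nodes lie in | lower bound | upper bound |
|---|---|---|---|
| density in $[1/\Lambda,\Lambda]$ on $\mathbb S^d$ | $\mathbb S^d$ | $N^{-1}$ (source paper) | $N^{-1}$ |
| worst law, $d\ge2$ | $\operatorname{supp}P$ | $N^{-1/2}$ | $N^{-1/2}$ |
| worst law, $2\le d\le8$ | $X$ | $N^{-2/3}$ | $N^{-1/2}$ |
| worst law, $d\ge9$, $k=\lfloor\frac{d-1}2\rfloor$ | $X$ | $N^{-1/2-1/(2k)}$ | $N^{-1/2}$ |

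**Relation to prior work.** On spheres the energy is a multiple of the squared cap discrepancy (Stolarsky, 1973), and its minimizers for the uniform law are QMC designs of order $(d+1)/2$ (Brauchart et al., 2014). In $\mathbb R^d$ the minimizers are the support points of Mak & Joseph (2018), and the field is the error of the spatial distribution function (Koltchinskii, 1997). Li (2026) shows that support points can leave a convex support. We know of no earlier polynomial lower bound above the floor for their field, nor of an upper bound valid for all laws. Microscopic estimates for energy minimizers and Gibbs measures are known for Coulomb and more singular Riesz kernels (Petrache & Rota Nodari, 2018; Armstrong & Serfaty, 2021; Peilen & Serfaty, 2025). For $d\ge2$ the distance kernel lies outside that range.

Several tools are borrowed. Moving one node at a time is the classical argument for Fekete points. The idea of testing a polyharmonic equation against its solution divided by the distance to a point is that of Mayboroda & Maz'ya (2014); our version passes through kernels of the type studied by Kwong (1989). One construction uses the orthogonal move of online vector balancing (Spencer, 1977), and another uses polyharmonic B-splines (Rabut, 1992). The new results are Theorems 3.1, 4.2 and 5.1.

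## 2 STABLE NODES AND THEIR POTENTIAL

**Setting.** Let $X$ be $\mathbb R^d$ or $\mathbb S^d\subset\mathbb R^{d+1}$, let $|\cdot|$ be the Euclidean norm, and let $\sigma$ be the uniform law on $\mathbb S^d$. Fix a compactly supported law $P$ and a closed set $\Omega$ with $\operatorname{supp}P\subseteq\Omega\subseteq X$. Nodes $y_1,\dots,y_N\in\Omega$ may repeat. We give each node mass one, and define the charge, its potential and its energy by

$$\rho=\sum_{i=1}^N\delta_{y_i}-NP,\qquad U(x)=\int|x-y|\,\mathrm d\rho(y),\qquad \mathcal E(\rho)=-\int U\,\mathrm d\rho .$$

On $\mathbb S^d$, $\Phi_N$ is given by (1). On $\mathbb R^d$ we put $\Phi_N=U/N$, the error in the objective of the geometric median. In both cases $\|e_N\|_\infty$ is the Lipschitz constant of $\Phi_N$, which is the essential supremum of the norm of its gradient. Constants $c,C$ depend only on the dimension unless stated otherwise.

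**Definition 2.1 (optimal and stable nodes).** The nodes are *optimal* if they minimize $\mathcal E$ over $\Omega^N$. They are *stable* if moving any one of them to another point of $\Omega$ does not lower $\mathcal E$.

Optimal nodes are stable. For a signed measure $\zeta$ of mass zero,

$$\mathcal E(\rho+\zeta)=\mathcal E(\rho)-2\int U\,\mathrm d\zeta+\mathcal E(\zeta). \tag{2}$$

Since $\mathcal E(\delta_x-\delta_y)=2|x-y|$, stability is equivalent to

$$U(x)\le U(y)+|x-y|\qquad\text{for every node $y$ and every $x\in\Omega$.} \tag{3}$$

Write $M$ for the Lipschitz constant of $U$ on $X$, using geodesic distance on the sphere. On $\mathbb R^d$ we have $M=N\|e_N\|_\infty$. On the sphere the same holds up to constants.

**Lemma 2.2 (one Lipschitz constant; Appendix A).** *On $\mathbb S^d$, $cM\le N\|e_N\|_\infty\le CM$. For every smooth weight $w$, the function $x\mapsto\frac12\int d_{\mathbb S}(x,y)^2w(y)\,\mathrm d\rho(y)$ has Lipschitz constant at most $C_wM$.*

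Reaching the floor therefore means bounding $M$. Inequality (3) limits how fast $U$ rises from a node, and the difficulty is to limit how fast it falls.

For comparison we record what other nodes can do. The proof is a routine use of the discrepancy method, along the lines of Phillips & Tai (2020).

**Proposition 2.3 (benchmark; Appendix A).** *For every $P$ and $N\ge2$ there are $N$ nodes in $\operatorname{supp}P$ with $\|e_N\|_\infty\le C(\log N)^{3/2}/N$.*

## 3 THE ENERGY CAN MISS THE FLOOR BY A POWER

Put

$$\gamma_d=\frac23\quad(2\le d\le8),\qquad \gamma_d=\frac12+\frac1{2\lfloor(d-1)/2\rfloor}\quad(d\ge9).$$

**Theorem 3.1 (lower bounds; Appendix B).** *Let $d\ge2$, let $X$ be $\mathbb R^d$ or $\mathbb S^d$, and let $N\ge N_0(d)$.*

*(a) There is a finitely supported law whose optimal nodes in $\Omega=\operatorname{supp}P$ are unique up to order and satisfy $\|e_N\|_\infty\ge cN^{-1/2}$.*

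*(b) There is a finitely supported law whose optimal nodes in $\Omega=X$ are unique up to order and satisfy $\|e_N\|_\infty\ge cN^{-\gamma_d}$.*

These laws are atomic and depend on $N$. On the sphere either feature can be removed.

**Corollary 3.2 (smooth laws and fixed laws; Appendix B).** *Let $\Omega=\mathbb S^d$ with $d\ge2$.*

*(a) For each $N\ge N_0(d)$ there is a smooth positive density all of whose optimal node sets have $\|e_N\|_\infty\ge cN^{-\gamma_d}$.*

*(b) Let $a_N\to0$. For a dense $G_\delta$ set of laws in the weak topology, there are infinitely many $N$ at which all optimal node sets have $\|e_N\|_\infty>a_NN^{-\gamma_d}$.*

The energy is not convex in the nodes, so a lower bound needs a way to identify the global minimizer. We choose the nodes and the charge first, and let them define the law.

**Definition 3.3 (pinned charges).** Let $Y\subseteq\Omega$ be finite with at least two points, and let $\ell(y)=\operatorname{dist}(y,Y\setminus\{y\})$. A measure $\rho$ on $Y$ of mass zero is *$\eta$-pinned in $\Omega$* if, for some constant $U_0$ and all $y\in Y$, $x\in\Omega$,

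$$\rho(\{y\})\le\eta,\qquad |U(y)-U_0|\le\eta\,\ell(y),\qquad U(x)\le U(y)+\eta|x-y|. \tag{4}$$

**Lemma 3.4 (pinned nodes are globally optimal; Appendix B).** *There is $\eta_0=\eta_0(d)\in(0,1)$ with the following property. Let $\rho$ be $\eta_0$-pinned in $\Omega$, and let $\nu$ be a sum of $N$ unit masses with support $Y$. Then $\nu$ is the only optimal node set in $\Omega$ for the law $P=(\nu-\rho)/N$.*

**Why these exponents.** It remains to find pinned charges with steep potentials. Two of our constructions place the nodes at widely separated scales around one point.

- If nodes must stay in the support, each new node can be placed orthogonally to the field of the earlier ones. The squared field then grows by a constant per node, giving $M\asymp\sqrt N$.
- A free node would slide sideways from such a position. When the field has size $a$, we keep the nodes within angle $O(1/a)$ of its direction. Three nodes still add order $a^{-2}$ to it, giving $M\gtrsim N^{1/3}$.

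The third construction places the nodes on a grid. In $\mathbb R^{2k+1}$, the function $R^{-k}(R^2-|x|^2)_+^k$ is a potential whose sources lie on the sphere of radius $R$. It is nonnegative and flat near that sphere, and its slope inside reaches order $R^{k-1}$. Its negative can be reproduced by $N\asymp R^{2k}$ grid charges near the sphere. The nodes see only the flat part, and the sign keeps them from moving inside.

## 4 THE ENERGY IS NEVER WORSE THAN MONTE CARLO

The energy scales like a length, so it barely registers a charge concentrated at small scales. The field does not change under scaling. A weighted energy connects the two.

**Proposition 4.1 (weighted positivity; Appendix C).** *Let $\rho$ be a finite, compactly supported signed measure of mass zero on a Euclidean space of any dimension. For all $x\ne p$,*

$$\left(\frac{U(x)-U(p)}{|x-p|}\right)^2\le8\int\frac{U(p)-U(y)}{|x-p|+|y-p|}\,\mathrm d\rho(y). \tag{5}$$

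For stable nodes, take $p$ to be a node. By (3), the integrand is at most $1$ on the nodes and at least $-1$ on the support of the law. The integral is therefore at most $2N$.

**Theorem 4.2 (universal bound; Appendix C).** *For every compactly supported $P$ and every closed $\Omega\supseteq\operatorname{supp}P$, stable nodes satisfy*

$$\|e_N\|_\infty\le C_dN^{-1/2}.$$

*Moreover, $|U(x)-U(p)|\le4\sqrt N\,|x-p|$ for every node $p$ and every $x$, with a constant independent of the dimension.*

By Theorem 3.1(a), the first bound is sharp for every $d\ge2$. By Theorem 3.1(b), no exponent larger than $\frac12$ holds in all dimensions even when the nodes are free.

## 5 REGULAR LAWS REACH THE FLOOR

**Theorem 5.1 (the floor is attained; Appendix D).** *Let $d\ge1$, $\Omega=\mathbb S^d$ and $P=h\sigma$, with $h$ measurable and $1/\Lambda\le h\le\Lambda$. Every stable set of $N$ nodes satisfies*

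$$\frac\pi N\le\|e_N\|_\infty\le\frac{C(d,\Lambda)}N.$$

*In particular, this holds for every set that maximizes the sum of distances.*

The experiments of the source paper attach smooth weights $w(y_i)$ to nodes optimized for the uniform law. By Lemma 2.2, stable nodes have field $O(1/N)$ with these weights too.

**Why the density matters.** Suppose $M$ is large, and magnify the sphere to the scale at which a ball should hold $M$ nodes. The term $|x-y|$ in (3) disappears in the limit, so the limiting nodes lie where the potential is maximal. The lower density bound then forces the potential to be constant, through a Liouville theorem. The upper density bound prevents a steep slope from surviving at a still smaller scale. The argument needs no equidistribution of high order as input.

## 6 DISCUSSION

The rate $1/N$ observed in the source paper holds for every density on the sphere that is bounded above and below. It does not follow from optimality alone. For general laws, exact energy minimization can lose a factor $\sqrt N$, up to logarithms, against another choice of nodes from the same support.

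Three questions remain. For free nodes in fixed dimension we place the worst-case exponent in $[\frac12,\gamma_d]$ but do not determine it; we expect $\frac23$ in dimension two. The constant in Theorem 5.1 comes from compactness, so the observed agreement with the floor to within 2% is not explained. We also do not know whether either density bound in that theorem can be dropped on its own.

## REFERENCES

Anonymous. What a point set knows about a Riemannian minimizer: a scaling law at the cut locus. Submission to ICLR, 2027.

S. Armstrong and S. Serfaty. Local laws and rigidity for Coulomb gases at any temperature. *Ann. Probab.* 49, 2021.

W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.

J. S. Brauchart, E. B. Saff, I. H. Sloan and R. S. Womersley. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.* 83, 2014.

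V. Koltchinskii. M-estimation, convexity and quantiles. *Ann. Statist.* 25, 1997.

M. K. Kwong. Some results on matrix monotone functions. *Linear Algebra Appl.* 118, 1989.

Z. Li. Unconstrained support points can leave a convex support. arXiv:2611.00514, 2026.

S. Mak and V. R. Joseph. Support points. *Ann. Statist.* 46, 2018.

J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* 196, 2014.

L. Peilen and S. Serfaty. Local laws and fluctuations for super-Coulombic Riesz gases. arXiv:2511.18623, 2025.

M. Petrache and S. Rota Nodari. Equidistribution of jellium energy for Coulomb and Riesz interactions. *Constr. Approx.* 47, 2018.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63, 2020.

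C. Rabut. High level $m$-harmonic cardinal B-splines. *Numer. Algorithms* 2, 1992.

J. Spencer. Balancing games. *J. Combin. Theory Ser. B* 23, 1977.

K. B. Stolarsky. Sums of distances between points on a sphere. II. *Proc. Amer. Math. Soc.* 41, 1973.

M. E. Taylor. *Partial Differential Equations II* and *III*, 2nd ed. Springer, 2011.

## A PRELIMINARIES

### A.1 The operator behind the distance kernel

On $\mathbb R^n$ let $\lambda(\xi)=c_n|\xi|^{n+1}$, with $c_n>0$ chosen so that

$$|x|=(2\pi)^{-n}\int\frac{1-\cos\langle\xi,x\rangle}{\lambda(\xi)}\,\mathrm d\xi. \tag{6}$$

Let $L$ be the Fourier multiplier with symbol $\lambda$. For odd $n$ it is a differential operator. In general its kernel away from the origin is a multiple of $|x|^{-2n-1}$. Hence $Lv$ is a well-defined distribution for Lipschitz $v$, and $L1=0$.

By (6), $L|\cdot|=-\delta_0$, so $LU=-\rho$ for every measure with a finite first moment. Also by (6), $\mathcal E(\zeta)=(2\pi)^{-n}\int|\hat\zeta|^2/\lambda$ for compactly supported $\zeta$ of mass zero. Thus $\mathcal E(\zeta)>0$ unless $\zeta=0$, and

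$$\Big|\int f\,\mathrm d\zeta\Big|^2\le\mathcal E(\zeta)\int fLf\qquad(f\in C_c^\infty). \tag{7}$$

Fix a radial $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\frac12)$. Put $G(x)=\chi(2x)|x|$ and $\Gamma=\delta_0+LG=L(G-|\cdot|)$. Then $\Gamma$ is smooth, and $\Gamma$ and $\nabla\Gamma$ are $O(|x|^{-2n-1})$. For odd $n$, $\Gamma$ is supported in $B(0,\frac12)$. If $v$ is Lipschitz and $\omega=-Lv$ is a Radon measure, testing with $G*\varphi$ for $\varphi\in C_c^\infty$ gives

$$v=G*\omega+\Gamma*v. \tag{8}$$

### A.2 Stereographic coordinates

For $p\in\mathbb S^d$ and $r>0$, let $\Pi_r:\mathbb R^d\to\mathbb S^d\setminus\{-p\}$ be inverse stereographic projection with $\Pi_r0=p$, scaled so that

$$|\Pi_rz-\Pi_rz'|=\frac{r|z-z'|}{s(z)s(z')},\qquad|\Pi_rz+p|=\frac2{s(z)},\qquad s(z)=\sqrt{1+r^2|z|^2/4}. \tag{9}$$

In these coordinates $\sigma$ has density $r^ds^{-2d}/|\mathbb S^d|$.

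The potential $\kappa_d=\int|x-y|\,\mathrm d\sigma(y)$ is constant on the sphere. By (9) with $r=2$, followed by scaling, there is a density $\varpi(w)=c(1+|w|^2)^{-d-1/2}$ with

$$\int_{\mathbb R^d}|x-tw|\,\varpi(w)\,\mathrm dw=\sqrt{|x|^2+t^2}. \tag{10}$$

Letting $|x|\to\infty$ shows that $\int\varpi=1$.

### A.3 Proof of Lemma 2.2

Let $T$ and $T'$ be the operators on $\mathbb S^d$ with kernels $|x-y|$ and $\frac12d_{\mathbb S}(-x,y)^2$. Then $T\rho=U$ and $T'\rho(x)=N\Phi_N(-x)$.

Both kernels are smooth off the diagonal. In normal coordinates $z$ at $x$ they equal $2\sin(|z|/2)$ and $\frac12(\pi-|z|)^2$. So $T$ and $T'$ are classical elliptic pseudodifferential operators of order $-d-1$, and the principal symbol of $T'$ is $-\pi$ times that of $T$ (Taylor, 2011, Ch. 7).

With $\tau=\langle x,y\rangle$, the kernels are $\sqrt{2-2\tau}$ and $\frac12(\frac\pi2+\arcsin\tau)^2$. All nonconstant Taylor coefficients are negative for the first and positive for the second. The kernel $\tau^j$ has nonnegative eigenvalues, and a positive one on spherical harmonics of degree $j$. Both operators also have a positive eigenvalue on constants. Thus neither has a zero eigenvalue, and their inverses are pseudodifferential operators of order $d+1$.

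It follows that $T'wT^{-1}+\pi w$ and $T(T')^{-1}+1/\pi$ have order $-1$. Operators of order $-1$ map the Hölder space $C^{1/2}$ boundedly into $C^{3/2}$ (Taylor, 2011, Ch. 13). Hence $T'wT^{-1}$ and $T(T')^{-1}$ are bounded on Lipschitz functions. Finally, $U$ and $\Phi_N$ have mean zero, so their Lipschitz constants control their supremum norms. ∎

### A.4 Proof of Proposition 2.3

Work in the ambient space $\mathbb R^n$, and put $K(x,y)=(x-y)/|x-y|$, with $K(x,x)=0$. By Lemma 2.2 it suffices to integrate $K(x,\cdot)$ to the stated accuracy for all $x$. For a standard Gaussian vector $g$,

$$K(x,y)=\sqrt{\pi/2}\;\mathbb E\big[g\operatorname{sgn}\langle g,x-y\rangle\big]. \tag{11}$$

Take an even number $m$ of points $y_j$. The signs of the polynomials $x_i-y_{j,i}$ and $m^2(x_i-y_{j,i})^2-l^2|x-y_j|^2$, for $0\le l\le m$, determine each $K_i(x,y_j)$ to within $1/m$. There are at most $m^C$ sign patterns (Matoušek, 2002, §6.2). Choose one $x$ per pattern, form the matrix with rows $(K_i(x,y_j))_j$, and add a row of ones.

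The factorization norm of a matrix $H$ is the infimum, over factorizations $H=H_1H_2$, of the largest row norm of $H_1$ times the largest column norm of $H_2$. For fixed $g$, each row $(\operatorname{sgn}\langle g,x-y_j\rangle)_j$ is a difference of indicators of two intervals in one fixed ordering. Dyadic decomposition bounds the factorization norm of such a matrix by $C\log m$. By (11) and convexity, our matrix obeys the same bound.

A matrix with $R\ge2$ rows and factorization norm $F$ admits column signs for which all signed row sums are $O(F\sqrt{\log R})$ (Banaszczyk, 1998; Matoušek et al., 2020). Here this is $O((\log m)^{3/2})$. Changing that many signs makes exactly half of them positive. Keeping the positive half changes the average of $K(x,\cdot)$ by $O((\log m)^{3/2}/m)$, uniformly in $x$.

Start with $2^JN$ independent samples and halve $J$ times. The initial error tends to zero as $J\to\infty$, by (11) and the Glivenko–Cantelli theorem for half-spaces. The halving errors sum to $O((\log N)^{3/2}/N)$. ∎

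## B THE LOWER BOUNDS: PROOFS

### B.1 Proof of Lemma 3.4

Embed $X$ in $\mathbb R^n$ with $n$ odd. Then $\int fLf$ is a constant times $\int|\nabla^{(n+1)/2}f|^2$. A bump of height and width $t$ therefore has $\int fLf=Ct$.

Let $\nu'\ne\nu$ be another sum of $N$ unit masses in $\Omega$, and put $\zeta=\nu'-\nu$. Move each point of $\nu'$ to a nearest point of $Y$, obtaining $\nu''$. Write $\nu''-\nu=\sum_ym_y\delta_y$, where the integers $m_y$ sum to zero. Put

$$D=\int\operatorname{dist}(x,Y)\,\mathrm d\nu'(x),\qquad S=\sum_{y\in Y}\ell(y)|m_y|.$$

*Step 1: $D\le C\mathcal E(\zeta)$.* Partition $\mathbb R^n\setminus Y$ into Whitney cubes $Q$, with $\operatorname{diam}Q\le\operatorname{dist}(Q,Y)\le4\operatorname{diam}Q$. The enlarged cubes $\frac98Q$ avoid $Y$ and have bounded overlap. Let $\chi_Q\ge0$ be a rescaled fixed bump, equal to $1$ on $Q$ and supported in $\frac98Q$. Set $f=\sum(\operatorname{diam}Q)\chi_Q$, summing over cubes with $\nu'(Q)\ge1$. Then

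$$\int f\,\mathrm d\zeta\ge D/5,\qquad\int fLf\le C\sum\operatorname{diam}Q\le CD.$$

Now apply (7).

*Step 2: $S\le C\mathcal E(\zeta)$.* Let

$$f=\sum_y\operatorname{sgn}(m_y)\,\ell(y)\,\chi\big(2(\cdot-y)/\ell(y)\big).$$

The supports are disjoint, so $f$ is $C$-Lipschitz. Since the $m_y$ are integers, $\int fLf\le CS$. Therefore

$$S=\int f\,\mathrm d(\nu''-\nu')+\int f\,\mathrm d\zeta\le CD+C\sqrt{S\,\mathcal E(\zeta)},$$

and Step 1 gives the claim.

*Step 3: comparison.* By (4),

$$\int U\,\mathrm d\zeta=\int U\,\mathrm d(\nu'-\nu'')+\sum_ym_y(U(y)-U_0)\le\eta_0(D+S)\le C\eta_0\,\mathcal E(\zeta).$$

If $2C\eta_0<1$, then (2) gives $\mathcal E(\rho+\zeta)>\mathcal E(\rho)$. Finally, $\rho(\{y\})<1$ ensures that $P$ is a probability measure with support $Y$. ∎

### B.2 Changing the space

**Lemma B.1 (transfer).** *Let $\rho$ be a charge on $Y\subset\mathbb R^d$.*

*(a) If $\rho$ is $\eta$-pinned in $\mathbb R^d$, it is $\eta$-pinned in $\mathbb R^{d+1}$.*

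*(b) If $\rho$ is $\eta$-pinned in $\mathbb R^d$, respectively in $Y$, then for small $r$ its image under $\Pi_r$ is $2\eta$-pinned in $\mathbb S^d$, respectively in $\Pi_rY$. The Lipschitz constant of its potential on $\mathbb S^d$ is at least half that of $U$.*

*Proof.* (a) Only the last condition in (4) needs checking. Applying (10) twice,

$$U(x,t)=\int U(x-tw)\varpi(w)\,\mathrm dw\le U(y)+\eta\int|x-y-tw|\varpi(w)\,\mathrm dw=U(y)+\eta\sqrt{|x-y|^2+t^2}.$$

(b) Let $U_r$ be the potential of the image. By (9), $r^{-1}U_r\circ\Pi_r\to U$ in Lipschitz norm on each fixed ball $B(0,R)$. On that ball, $\Pi_r$ multiplies distances by $r(1+o(1))$. This proves all claims except the last condition in (4) for $x\notin\Pi_rB(0,R)$.

Since $\rho$ has mass zero, $|U_r|\le Ar$ everywhere, where $A=\sum_y|\rho(\{y\})|\,|y|$. Choose $R\ge\max\{2A/\eta,\,4\max_Y|y|\}$. For small $r$ and such $x$, we have $|x-\Pi_ry|\ge rR/2$. Hence $U_r(x)-U_r(\Pi_ry)\le2Ar\le2\eta|x-\Pi_ry|$. ∎

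### B.3 Chains in the plane

**Lemma B.2 (two chains).** *There is an absolute constant $C$ such that, for $0<\eta\le1$ and all integers $m,J\ge1$:*

*(a) some charge on a set $Y$ of $m+1$ planar points is $C\eta$-pinned in $Y$ and has $\operatorname{Lip}U\ge\eta\sqrt m$;*

*(b) some charge on $3J+1$ planar points is $C\eta$-pinned in $\mathbb R^2$ and has $\operatorname{Lip}U\ge\eta J^{1/3}-1$.*

*Proof.* Given unit vectors $u_1,\dots,u_m$ and numbers $|q_j|\le2\eta$, put

$$y_j=\varepsilon^ju_j,\qquad\rho=\sum_{j=1}^mq_j(\delta_{y_j}-\delta_0),\qquad E_j=-\sum_{i\le j}q_iu_i,\qquad A_j=\sum_{i\le j}q_i.$$

We choose $\varepsilon>0$ last, as small as needed. Let $Y=\{0,y_1,\dots,y_m\}$ and $U_0=U(0)$. Then $\ell(y_j)\ge|y_j|/2$, and

$$U(x)-U_0=\sum_iq_i\big(|x-y_i|-|y_i|-|x|\big). \tag{12}$$

As $x\to0$ this is $\langle E_m,x\rangle-A_m|x|+o(|x|)$, so $\operatorname{Lip}U\ge|E_m|$.

Let $Z_j=\{\varepsilon^{j+1/2}\le|x|\le\varepsilon^{j-1/2}\}$, with $Z_1$ extended to infinity and $Z_m$ to the origin. On $Z_j$, the bracket in (12) equals $-\langle u_i,x\rangle-|x|$ for $i<j$ and $0$ for $i>j$, up to errors of size $O(\sqrt\varepsilon|x|)$ with gradient $O(\sqrt\varepsilon)$. The term $i=j$ is $4\eta$-Lipschitz and vanishes at $0$. For small $\varepsilon$ we thus have, on $Z_j$,

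$$U(x)-U_0=\langle E_{j-1},x\rangle-A_{j-1}|x|+T_j(x),\qquad|T_j(x)|\le5\eta|x|,\quad|\nabla T_j|\le5\eta. \tag{13}$$

*(a)* Take $q_j=(-1)^{j-1}\eta$, and choose $u_j\perp E_{j-1}$ successively. Then $A_j\in\{0,\eta\}$ and $|E_m|^2=m\eta^2$. By (13), $|U(y_j)-U_0|\le12\eta\,\ell(y_j)$. For distinct $y,y'\in Y$, both $\ell(y)$ and $\ell(y')$ are at most $|y-y'|$, so $|U(y)-U(y')|\le24\eta|y-y'|$. This proves (4) in $Y$.

*(b)* Let $m=3J$ and $u=(1,0)$. We work in blocks of three indices, keeping $(E,A)=(au,a)$ with $a\ge0$ between blocks. Initially $a=0$. Given $a$, put $\phi=\eta/(1+a)$. Use the directions at angles $\phi,-\phi,0$ from $u$, with charges

$$\eta,\qquad\eta,\qquad-\eta(1+\cos\phi).$$

After the block, $(E,A)=(a'u,a')$ with $a'=a+\eta(1-\cos\phi)$. Since $1-\cos\phi\ge\phi^2/3$,

$$(1+a')^3\ge(1+a)^3+\eta^3.$$

Hence $|E_m|\ge\eta J^{1/3}-1$. Also $\rho(\{0\})=-A_m\le0$.

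For each index $j$ in a block we have $a\le A_{j-1}\le a+2\eta$, $|E_{j-1}-au|\le2\eta$ and $a|u_j-u|\le\eta$. Thus $v_j=E_{j-1}-A_{j-1}u_j$ has norm at most $5\eta$. Since $A_{j-1}\ge0$,

$$\langle E_{j-1},x\rangle-A_{j-1}|x|\le\langle v_j,x\rangle,$$

with equality at $x=y_j$. Together with (13), this gives

$$U(x)-U_0\le10\eta|x|\quad(x\in\mathbb R^2),\qquad|U(y_j)-U_0|\le10\eta|y_j|.$$

It also gives $U(x)-U(y_j)\le10\eta|x-y_j|$ on the ball $|x-y_j|\le|y_j|/2$, which lies in $Z_j$. Outside that ball,

$$U(x)-U(y_j)\le10\eta(|x|+|y_j|)\le50\eta|x-y_j|.$$

This proves (4) in $\mathbb R^2$. ∎

### B.4 A shell in odd dimension

**Lemma B.3 (shell).** *Let $n=2k+1$ with $k\ge2$, and let $R\ge1$, $\eta>0$. Some charge on at most $CR^{2k}$ points is $C\eta$-pinned in $\mathbb R^n$ and has $\operatorname{Lip}U\ge\eta(R^k-C)/R$, where $C=C(n)$.*

*Proof.* *Step 1: a spline.* The operator $L$ is differential, of order $n+1$. Choose a finitely supported measure $\tau$ on $\mathbb Z^n$ with $\tau*f=Lf$ for all polynomials $f$ of degree below $4n$. This is possible because grid evaluations span the dual of that polynomial space.

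Put $\Psi=-\tau*|\cdot|$. This function is Lipschitz. Since $L|\cdot|=0$ away from the origin, Taylor's formula gives, almost everywhere,

$$|\Psi(x)|+|\nabla\Psi(x)|\le C(1+|x|)^{1-4n}. \tag{14}$$

We have $\hat\Psi=\hat\tau/\lambda$, where $\hat\tau$ is periodic and $\hat\tau=\lambda+O(|\xi|^{4n})$. So $\hat\Psi-1$ vanishes to order at least $n+1$ at $0$, and $\hat\Psi$ vanishes to that order at the other points of $2\pi\mathbb Z^n$. By Poisson summation, the operator

$$\mathcal Sf(x)=\sum_{y\in\mathbb Z^n}f(y)\Psi(x-y)$$

reproduces polynomials of degree at most $n$.

*Step 2: the charge.* Let $f(x)=R^{-k}(R^2-|x|^2)^k$, a polynomial of degree $n-1$. Put $b=f\mathbf 1_{B(0,R)}\ge0$ and

$$\rho=\eta\,\tau*\sum_{y\in\mathbb Z^n}b(y)\delta_y.$$

Then $\rho$ has mass zero and $U=-\eta\,\mathcal Sb$. Since $\tau*f=Lf=0$, the charge is carried by

$$Y=\{y\in\mathbb Z^n:\big||y|-R\big|\le C_0\}$$

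for some $C_0=C_0(n)$. This set has at most $CR^{n-1}$ points. Within any bounded distance of the sphere $|x|=R$, both $b$ and $\nabla b$ are bounded independently of $R$. In particular, $|\rho(\{y\})|\le C\eta$.

*Step 3: the potential.* For $|x|<R$ we have $(\mathcal Sb-b)(x)=\mathcal S(b-f)(x)$, and

$$|(b-f)(y)|\le|x-y|^k(2+|x-y|)^k.$$

For $|x|>R$ we have $(\mathcal Sb-b)(x)=\mathcal Sb(x)$, and $b(y)\le2^k|x-y|^k$. In both cases (14) bounds the resulting sum and its gradient. Hence

$$\|U+\eta b\|_\infty+\operatorname{Lip}(U+\eta b)\le C\eta. \tag{15}$$

Take $U_0=0$. For $y\in Y$, (15) gives $|U(y)|\le C\eta\le C\eta\,\ell(y)$, and it shows that $U$ is $C\eta$-Lipschitz on $B(y,1)$. Since $b\ge0$, we have $U\le C\eta$ everywhere. Thus $U(x)-U(y)\le C\eta|x-y|$ for $|x-y|\ge1$ as well. This proves (4). Comparing $U$ at the origin and at a point of norm $R$ gives the bound on $\operatorname{Lip}U$. ∎

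### B.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Fix $\eta=\eta(d)$ so small that the charges above are $\eta_0/2$-pinned.

- For (a), use Lemma B.2(a) with $m=N-1$.
- For (b) with $d\le8$, use Lemma B.2(b) with $J=\lfloor(N-1)/3\rfloor$.
- For (b) with $d\ge9$, use Lemma B.3 with $k=\lfloor(d-1)/2\rfloor$ and $R=cN^{1/(2k)}$, where $c$ is small enough that $|Y|\le N$.

For large $N$, the Lipschitz constant is at least $c\sqrt N$ in case (a) and $cN^{1-\gamma_d}$ in case (b). Lemma B.1 carries the charge to $X$. Choose any sum $\nu$ of $N$ unit masses with support $Y$, and apply Lemma 3.4. On the sphere, finish with Lemma 2.2. ∎

*Proof of Corollary 3.2.* Let $F_N(P)$ be the infimum of $\|e_N\|_\infty$ over optimal node sets. This function is weakly lower semicontinuous. Indeed, if $P_i\to P$, optimal nodes for $P_i$ converge along a subsequence to optimal nodes for $P$. The functions $\Phi_N$ then converge uniformly, and the Lipschitz constant is lower semicontinuous under uniform convergence. Part (a) follows because smooth positive densities are weakly dense.

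For (b), Baire's theorem reduces the claim to the density of the open sets

$$\bigcup_{N\ge m}\{P:F_N(P)>a_NN^{-\gamma_d}\}.$$

Let $P_0$ be finitely supported with rational weights, and let $p$ be an atom of weight $a$. Take $N$ large with $NP_0$ integer-valued. Replace the mass $aN$ at $p$ by the example of Theorem 3.1(b) for $aN$ nodes, placed near $p$ by $\Pi_r$.

Adjoin the other atoms of $P_0$ to $Y$, with charge zero. As $r\to0$, the potential and $U_0$ are $O(r)$, and so is the gradient of the potential in a fixed neighbourhood of those atoms. Hence (4) holds at them too for small $r$. By Lemma 3.4 the new law has

$$F_N\ge ca^{1-\gamma_d}N^{-\gamma_d}>a_NN^{-\gamma_d}$$

for large $N$. It tends to $P_0$ as $r\to0$, which proves density. ∎

## C THE UNIVERSAL BOUND: PROOFS

*Proof of Proposition 4.1.* Assume $p=0$. Put $a=|x|$ and $u=U(0)-U$. Since $\rho$ has mass zero,

$$u(y)=2\int B(y,y')\,\mathrm d\rho(y'),\qquad B(y,y')=\tfrac12\big(|y|+|y'|-|y-y'|\big).$$

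The kernel $B$ vanishes when either argument is $0$, so we omit the origin from the integrals below. Write

$$s=|y|,\qquad t=|y'|,\qquad\kappa=\frac12\Big(1+\frac{\langle y,y'\rangle}{st}\Big),\qquad z=\frac{4st\,\kappa}{(s+t)^2}\in[0,1].$$

Then $|y-y'|=(s+t)\sqrt{1-z}$, and therefore

$$B=\frac{2st}{s+t}\,J,\qquad J=\frac\kappa{1+\sqrt{1-z}}. \tag{16}$$

The kernels $\kappa$ and $1/(s+t)=\int_0^\infty e^{-\theta s}e^{-\theta t}\,\mathrm d\theta$ are positive semidefinite. By the Schur product theorem, so is $z$. The power series of $1/(1+\sqrt{1-z})=(1-\sqrt{1-z})/z$ has nonnegative coefficients with sum $1$. Thus $J$ is positive semidefinite, and $J(y,y)=1$.

Put $g(y)=|y|/(a+|y|)$. By (16),

$$B(y,y')\Big(\frac1{a+s}+\frac1{a+t}\Big)=2g(y)g(y')J(y,y')\Big(1+\frac{2a}{s+t}\Big).$$

The term containing $2a/(s+t)$ is a bounded, continuous, positive semidefinite kernel. Symmetrizing, and then dropping that term, gives

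$$\int\frac{u(y)}{a+|y|}\,\mathrm d\rho(y)\ge2I,\qquad I=\iint J(y,y')g(y)g(y')\,\mathrm d\rho(y)\,\mathrm d\rho(y').$$

On the other hand, (16) gives $u(x)=4a\int J(x,y)g(y)\,\mathrm d\rho(y)$. By the Cauchy–Schwarz inequality for $J$, $u(x)^2\le16a^2I$. The two bounds prove (5). ∎

*Proof of Theorem 4.2.* Embed $X$ in $\mathbb R^n$ with $n$ odd. As shown after Proposition 4.1, inequalities (3) and (5) give

$$|U(x)-U(p)|\le4\sqrt N\,|x-p|\qquad(x\in\mathbb R^n,\ p\text{ a node}). \tag{17}$$

It remains to bound the local Lipschitz constant at a point that is not a node. Translate and rescale so that this point is $0$ and a nearest node $p$ has $|p|=1$. This preserves (17) and all Lipschitz constants of the potential. Then $V=U-U(p)$ satisfies $|V|\le8\sqrt N$ on $B(0,1)$.

That open ball contains no node, so $\rho\le0$ there. Since $L$ is local,

$$|\rho|\big(B(0,\tfrac12)\big)\le-\int\chi\,\mathrm d\rho=\int V\,L\chi\le C\sqrt N.$$

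By (8), $V=G*\rho+\Gamma*V$. Both $G$ and $\Gamma$ are Lipschitz and compactly supported in $B(0,\frac12)$, so both terms are $C\sqrt N$-Lipschitz near $0$. Hence $M\le C\sqrt N$. On the sphere, apply Lemma 2.2. ∎

## D THE FLOOR: PROOFS

### D.1 A Liouville theorem

**Lemma D.1.** *Let $v$ be Lipschitz on $\mathbb R^d$, with $-Lv=\alpha-\beta\,\mathrm dx$. Assume that $\alpha\ge0$ is a Radon measure and that $0<\beta_0\le\beta\le\beta_1<\infty$. If every point of $\operatorname{supp}\alpha$ is a global maximum of $v$, then $v$ is constant.*

*Proof.* *Step 1: boundedness.* By scaling and $L1=0$,

$$\big|\big\langle Lv,\chi((\cdot-x)/R)\big\rangle\big|\le C\operatorname{Lip}v$$

for all $x$ and $R$. So $\alpha$ has uniformly bounded mass on unit balls. The integral of the same bump against $\beta$ is at least $c\beta_0R^d$, so every ball of some fixed radius meets $\operatorname{supp}\alpha$. Hence $u=\max v-v$ is bounded, and

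$$u\ge0,\qquad u\alpha=0,\qquad Lu=\alpha-\beta\,\mathrm dx.$$

*Step 2: a weighted Gårding inequality.* Let $q=(1+|x|^2)^j$, where $2j\in\{d,d+1\}$, and let $w=q^{-2}$. This weight is integrable. We claim that

$$\int wfLf\ge-C\int wf^2 \tag{18}$$

for every real smooth $f$ that is bounded together with all its derivatives.

First let $f$ have compact support, and write $f=qg$. Since $q$ is a polynomial, Leibniz's formula is a finite sum:

$$L(qg)=\sum_\gamma\frac{\partial^\gamma q}{\gamma!}\,L_\gamma g.$$

Here $L_\gamma$ has symbol $(-i\partial_\xi)^\gamma\lambda$. For $1\le|\gamma|\le d+1$, this symbol is a function bounded by $C(1+|\xi|)^d$. The functions $\partial^\gamma q/q$ are bounded with all their derivatives, so multiplication by them is bounded on $H^{d/2}$. Therefore

$$\int wfLf\ge\int gLg-C\|g\|_{H^{d/2}}^2\ge-C'\|g\|_{L^2}^2,$$

because $\lambda(\xi)-C(1+|\xi|)^d$ is bounded below. This is (18).

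For general $f$, apply this to $f_T=\chi(\cdot/T)f$. The kernel of $L$ is the sum of a compactly supported distribution and an integrable function. Thus $Lf_T\to Lf$ pointwise and boundedly, and (18) passes to the limit.

*Step 3: conclusion.* Rescale (18) to the weight $w_R=w(\cdot/R)$, and apply it to mollifications of $u$. We may pass to the limit by dominated convergence, since $u$ is bounded and continuous and $\alpha$ has uniformly bounded mass on unit balls. Using $u\alpha=0$, we obtain

$$\beta_0\int w_Ru\le-\int w_Ru\,\mathrm d(\alpha-\beta\,\mathrm dx)\le CR^{-d-1}\|u\|_\infty\int w_Ru.$$

For large $R$ this forces $u=0$. ∎

### D.2 Proof of Theorem 5.1

The lower bound is the floor of the source paper: $P$ has no atoms, so the field jumps by at least $2\pi/N$ across the antipode of a node.

For the upper bound it suffices, by Lemma 2.2, to bound $M$. Suppose that $M\to\infty$ along a sequence of stable node sets and densities, with $d$ and $\Lambda$ fixed. We suppress the index of the sequence.

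*Step 1: rescaling.* Theorem 4.2 gives $M\le C\sqrt N$, so $r=(M/N)^{1/d}\to0$. The potential is $C^1$ away from the nodes. Choose a point $p$ that is not a node and has $|\operatorname{grad}U(p)|\ge M/2$. In the coordinates (9) at $p$, define

$$v(z)=\frac{s(z)\big(U(\Pi_rz)-U(p)\big)}{Mr}.$$

We have $|U-U(p)|\le\pi M$, $|\nabla s|\le r/2$ and $|\nabla(U\circ\Pi_r)|\le Mr/s^2$. Hence

$$\operatorname{Lip}v\le3,\qquad v(0)=0,\qquad|\nabla v(0)|\ge\tfrac12. \tag{19}$$

On the sphere, $U-U(p)$ is the potential of $\rho-(U(p)/\kappa_d)\sigma$. By (9), a node at $-p$ contributes only a constant to $v$. Let $z_i$ be the preimages of the other nodes. Then (9) gives $-Lv=\alpha-\beta\,\mathrm dz$, where

$$\alpha=\sum_i\frac{\delta_{z_i}}{Ms(z_i)},\qquad\beta=\Big(h\circ\Pi_r+\frac{U(p)}{\kappa_dN}\Big)\frac{s^{-2d-1}}{|\mathbb S^d|}.$$

Since $U$ has mean zero, $|U(p)|\le\pi M=o(N)$.

*Step 2: the limit is trivial.* Pass to a subsequence on which $v\to v_\infty$ locally uniformly and $\beta\to\beta_\infty$ weak-$*$ in $L^\infty$. The function $\beta_\infty$ is bounded above and below by positive constants. By (19), $Lv\to Lv_\infty$ in distributions. The positive measures $\alpha$ therefore converge vaguely to a Radon measure $\alpha_\infty$, and

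$$-Lv_\infty=\alpha_\infty-\beta_\infty\,\mathrm dz.$$

Every $z\in\operatorname{supp}\alpha_\infty$ is a limit of rescaled nodes $z_i$. By (3), for all $x\in\mathbb R^d$,

$$\frac{v(x)}{s(x)}-\frac{v(z_i)}{s(z_i)}\le\frac{|x-z_i|}M.$$

So $v_\infty(x)\le v_\infty(z)$. Lemma D.1 now gives $v_\infty=0$, and hence $\alpha_\infty=\beta_\infty\,\mathrm dz$.

*Step 3: the gradient converges.* Since $0$ is not an atom of $\alpha$, differentiating (8) gives

$$\nabla v(0)=\int\nabla G(-z)\,\mathrm d(\alpha-\beta\,\mathrm dz)+(\nabla\Gamma*v)(0).$$

The function $\nabla G$ is bounded, compactly supported and continuous away from $0$, and $\alpha_\infty(\{0\})=0$. The first term therefore tends to

$$\int\nabla G(-z)\,\mathrm d(\alpha_\infty-\beta_\infty\,\mathrm dz)=0.$$

The second term tends to $0$ by dominated convergence, since $|v(z)|\le3|z|$. This contradicts (19). ∎
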